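\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\He}{\operatorname{He}}

\title{\bf Sharp Limits of Non-Gaussian Synthetic Noise in Privacy-aware Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy-aware Gaussian process regression adds Gaussian noise to the data so that the predictive covariance at sensitive inputs stays above a prescribed level almost surely. We study how much can be gained by using any other noise that is independent of the data. Suppose that the raw data are noiseless, the prior has unit variance, all $n$ design points are sensitive, and at most a fraction $\alpha$ of the prior covariance may be removed. We prove that every centered admissible noise dominates $\sqrt{1-\alpha}$ times the Gaussian solution in the convex order. This factor is the best possible for every nonsingular kernel matrix. If the kernel matrix has absolute row sums $n^{o(1)}$, the factor is attained asymptotically by the expected maximum error, whose optimal value is $(1+o(1))(1-\alpha)\sqrt{2\alpha^{-1}\log n}$. The construction truncates the Gaussian noise and restores privacy with rare jumps. We also show that the Gaussian solution minimizes all even moments if and only if $\alpha\le 1/2$, and that it minimizes no other absolute moment of order at least one.
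\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this work is to find out how far the Gaussian synthetic noise in privacy-aware Gaussian process (GP) regression can be improved. In the scenario of \citet{tuo}, a data owner adds noise to the training outputs before sharing them. A user who knows the prior and the noise law must remain uncertain about the underlying function at certain sensitive inputs, whichever data happen to be released. \citet{tuo} take the noise to be Gaussian, measure the distortion by the total squared error, and find the optimal covariance matrix in closed form.

For the total squared error, a classical argument shows that no other independent noise does better. That criterion, however, need not be the one that matters. The motivating application is the exchange of satellite trajectories for collision avoidance, where the largest error along a trajectory is a natural concern. For such a criterion the classical argument says nothing about the best noise law. Nor can the owner simply cut off the tails of the noise: an extreme release would then force the noise close to its bound, and so reveal the data.

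We give a lower bound that applies to every noise law and every convex distortion, and a construction that matches it. The results are simplest when the raw data are noiseless, the prior has unit variance, the design points are sensitive, and the release may remove at most a fraction $\alpha$ of the prior covariance. Let $Z_{opt}$ be the Gaussian solution. Every admissible noise $Z$ then satisfies
\[
\E\|Z\|\ \ge\ \sqrt{1-\alpha}\;\E\|Z_{opt}\|\qquad\text{for every norm}.
\]
For the maximum norm and kernel matrices with absolute row sums $n^{o(1)}$, we construct admissible noise that achieves equality as $n\to\infty$. The possible gain is thus small under a strict privacy requirement, and arbitrarily large under a mild one. For the moments of the noise we find a threshold. The Gaussian solution minimizes all even moments exactly when $\alpha\le1/2$, and it is never optimal for an order $p\ge 1$ that is not an even integer. The lower bound, the construction and the last assertion have versions for noisy data and general sensitive inputs, although we prove that the bounds match only for noiseless data and constraints proportional to the prior covariance.

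Section \ref{sec:notation} fixes the notation. Section \ref{sec:formulation} formulates the problem and reviews earlier work. The results are stated in Section \ref{sec:meth} and evaluated for the satellite design in Section \ref{sec:app}. Section \ref{sec:discussion} discusses their scope. The theorems are proved in the Supplementary Material at the end of the article.

\section{Notation for GP regression}\label{sec:notation}

Let $f$ be a GP on $\R^d$ with positive definite covariance function $K$. Its mean is known, so we take it to be zero. The owner observes $Y=f(X)+e$ on a design $X=(x_1,\ldots,x_n)$, where $e\sim N(0,V)$ is independent of $f$. For finite sets $A$ and $B$, the matrix of values of $K$ on $A\times B$ is $K_{A,B}$. Inequalities between symmetric matrices refer to the positive semi-definite (PSD) order. We assume throughout that
\[
C:=\Cov(Y)=K_{X,X}+V>0 .
\]
The letter $N$ on its own denotes a standard normal vector, independent of everything else.

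A \emph{synthetic noise} is any random vector $Z\in\R^n$ independent of $(f,e)$, and the released data are $W=Y+Z$. The density $p_W$ of $W$ is smooth and positive. Put $J=-\nabla^2\log p_W$. Differentiation under the integral gives the familiar second-order Tweedie formula
\begin{equation}\label{tweedie}
\Cov(Z\mid W=w)=\Cov(Y\mid W=w)=C-CJ(w)C .
\end{equation}
For a finite set $S$, the residual $f(S)-K_{S,X}C^{-1}Y$ is independent of $(Y,W)$. Hence
\begin{equation}\label{cost}
\begin{split}
K_{S,S}-\Cov(f(S)\mid W)&=K_{S,X}C^{-1}\{C-\Cov(Y\mid W)\}C^{-1}K_{X,S}\\
&=K_{S,X}J(W)K_{X,S}.
\end{split}
\end{equation}

\section{Inferential privacy with general synthetic noise}\label{sec:formulation}

Privacy has often been quantified through an estimation error; see \citet{akyol}, \citet{asoodeh} and \citet{nageswaran} for Gaussian data. These works average the error over the release. \citet{tuo} instead use the maximum privacy cost of \citet{calmon}, which controls almost every release, and we do the same. Given a finite set $S$ of sensitive inputs and a matrix $\Delta>0$, we call $Z$ \emph{admissible} if
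\begin{equation}\label{admissible}
K_{S,S}-\Cov(f(S)\mid W)\le\Delta\quad\text{almost surely}.
\end{equation}
For an arbitrary set $S$ and a positive definite kernel $H$, we require (\ref{admissible}) for each finite $S_0\subset S$, with $\Delta=H_{S_0,S_0}$.

For finite $S$, let $G=K_{X,S}\Delta^{-1}K_{S,X}$. \citet{tuo} show that Gaussian noise with covariance $\Sigma$ is admissible if and only if $\Sigma\ge G-C$. They also show that the admissible covariance of least trace is the PSD part $\Sigma_{opt}=(G-C)^+$. We write $Z_{opt}\sim N(0,\Sigma_{opt})$. If any noise with covariance $\Sigma$ is admissible, then so is $N(0,\Sigma)$, because the best linear predictor is available to the user in both cases. Thus $Z_{opt}$ minimizes $\E\|Z\|_2^2$ among all admissible noises. This is the classical worst-case property of Gaussian noise; see, for example, \citet{wuverdu}.

We refer to $V=0$ and $H=\alpha K$, with $0<\alpha<1$, as the \emph{proportional case}. It is the setting of the satellite study in \citet{tuo}. By (\ref{cost}) and the inequality $K_{S,X}K_{X,X}^{-1}K_{X,S}\le K_{S,S}$, in this case
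\begin{equation}\label{sufficient}
\Cov(Y\mid W)\ge(1-\alpha)C\ \text{ almost surely}\quad\Longrightarrow\quad\text{admissibility for every }S.
\end{equation}
If also $S\supset X$, the two conditions are equivalent, and we may take $G=C/\alpha$. Then $\Sigma_{opt}=\sigma_\alpha^2C$, where $\sigma_\alpha^2=(1-\alpha)/\alpha$.

The closest earlier results to our lower bound are the Gaussian inequalities for convex functions of \citet{hu} and \citet{harge}. Hu's inequality compares $W$, rather than $Z$, with a Gaussian vector. Passing from $W$ to $Z$ by the triangle inequality leads, for norms in the proportional case with $S\supset X$, to the smaller factor $\sqrt{1-\alpha}/(1+\sqrt\alpha)$. We use the stochastic localization of \citet{eldan}, in the form described by \citet{elalaoui}. The idea of comparing convex expectations along this process appears in \citet{eldanlehec}, where it gives upper bounds.

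In differential privacy, non-Gaussian noise is known to reduce the maximum error \citep{dagan}. Mixtures of shifted distributions are also used there \citep{geng,liu}. Those guarantees compare neighboring data sets and are different from (\ref{admissible}).

\section{Methodology}\label{sec:meth}

\subsection{A lower bound for every convex distortion}

Admissibility forces the covariance of $Z$ to be at least $G-C$. By itself this does not bound $\E\|Z\|$ from below, since rare large values can produce any covariance. Theorem \ref{Th:lower} shows that the almost sure constraint forces much more.

\begin{theorem}\label{Th:lower}
Let $Z$ be admissible for a finite set $S$ and have a finite mean. Let $L$ be an $n\times k$ matrix of rank $k$, and suppose that
\[
L^TCL\le\alpha\,L^TGL\qquad\text{for some }\alpha\in(0,1).
\]
Let $\xi\sim N(0,L^T(G-C)L)$. Then for every convex $\varphi:\R^k\to\R$,
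\begin{equation}\label{cx}
\E\,\varphi(L^TZ)\ \ge\ \E\,\varphi\big(L^T\E Z+\sqrt{1-\alpha}\;\xi\big).
\end{equation}
If $\varphi$ is also even, the term $L^T\E Z$ can be dropped.
\end{theorem}

Whenever $C\le\alpha G$, we can take $L=I$. Then $Z-\E Z$ dominates $\sqrt{1-\alpha}\,Z_{opt}$ in the convex order, that is, it gives at least as large an expectation to every convex function. This covers the proportional case with $S\supset X$. In a general problem with $\Sigma_{opt}\ne0$, let the columns of $L$ be an orthonormal basis of the range of $\Sigma_{opt}$. Since $L^T(G-C)L>0$, the hypothesis holds for some $\alpha<1$. The same domination then holds for the orthogonal projection of $Z-\E Z$ onto that range.

\subsection{Truncated noise with rare jumps}\label{sec:construction}

A Gaussian noise $Z\sim N(0,\Sigma)$ is the sum of a part $\E[Z\mid W]$ that the user can compute and a part that remains hidden. Their covariance matrices are, respectively,
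\begin{equation}\label{PQ}
Q=\Sigma(C+\Sigma)^{-1}\Sigma\qquad\text{and}\qquad P=\Sigma-Q .
\end{equation}
By (\ref{cost}), the privacy level depends only on $P$. For $\Sigma=\sigma_\alpha^2C$ we have $Q=(1-\alpha)\Sigma$, so the Gaussian vector in the lower bound has exactly the law of the computable part. We now show that, for weakly dependent data, the hidden part can be supplied at no leading-order cost in maximum error.

The construction has positive parameters $\lambda,r,\mu,q$ and $\beta$, whose values are given in the proof. Below, $e_j$ is the $j$th coordinate vector, and all draws are independent.
\begin{enumerate}[Step 1.]
\item Draw $Z_0$ from $N(0,\Sigma)$ reweighted by $\exp\{-\lambda\sum_j(|z_j|-r)_+^2\}$.
\item Draw a number of jumps, equal to $k$ with probability $(1-\beta)\beta^k$, $k=0,1,\ldots$. Draw each jump uniformly from the $2n$ vectors $\pm(\mu/q^2)\Sigma e_j$, and let $\zeta$ be their sum.
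\item Set $Z=Z_0+\zeta$.
\end{enumerate}
Step 1 alone would violate privacy on extreme releases. The jumps are too rare to affect the distortion. On an extreme release, however, they are by far the most probable explanation, and so the user cannot conclude that $Z_0$ is near its bound.

\begin{theorem}\label{Th:construction}
For $0<q\le s$ there are constants $\lambda_0$ and $c$, depending only on $q$ and $s$, with the following property. Let $C>0$ and $\Sigma\ge0$, and define $P$ and $Q$ by (\ref{PQ}). Suppose that $\Sigma_{jj}\le s^2$ and $Q_{jj}\le q^2$ for all $j$, and that the absolute row sums of $P$ and $Q$ are at most $\rho$, where $\rho\ge1$. Let $\lambda\ge\max(\lambda_0,\log n)$ and
\[
b=q\sqrt{2\lambda}+c\sqrt{\log(\rho\lambda)} .
\]
Then Steps 1--3 give a centered synthetic noise $Z$ such that
\begin{enumerate}[1)]
\item $\Cov(Y\mid W)\ge(1-2/\lambda)P$ almost surely;
\item $\PP(\|Z\|_\infty>b)\le ne^{-\lambda}$ and $\E(\|Z\|_\infty-b)_+\le ne^{-\lambda}$.
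\end{enumerate}
\end{theorem}

In the proportional case the factor $1-2/\lambda$ is absorbed by starting from a slightly stricter privacy level. The upper and lower bounds then meet.

\begin{theorem}\label{Th:sharp}
Consider the proportional case with a fixed $\alpha\in(0,1)$.
\begin{enumerate}[1)]
\item Fix any kernel and design with $C>0$, and let $S\supset X$. The largest $\kappa$ such that every centered admissible noise dominates $\kappa Z_{opt}$ in the convex order is $\kappa=\sqrt{1-\alpha}$.
\item Consider a sequence of problems with $n\to\infty$ and $K(x,x)=1$, such that
\[
\rho_n:=\max_i\sum_{j=1}^n|K(x_i,x_j)|=n^{o(1)},\qquad |S\cap X|=n^{1-o(1)} .
\]
Then
\begin{align*}
\inf_{Z\text{ admissible}}\E\|Z\|_\infty&=(1+o(1))\,\frac{1-\alpha}{\sqrt\alpha}\,\sqrt{2\log n},\\
\inf_{Z\text{ admissible, Gaussian}}\E\|Z\|_\infty&=(1+o(1))\,\sqrt{\frac{1-\alpha}{\alpha}}\,\sqrt{2\log n}.
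\end{align*}
\end{enumerate}
\end{theorem}

The second infimum ranges over all admissible covariance matrices. The gain therefore cannot be obtained by changing the objective of the semi-definite program in \citet{tuo}. The row sum condition holds, for example, for squared exponential and Mat\'ern kernels with fixed parameters, on designs in $\R^d$ with a fixed minimum spacing.

\subsection{Distortion measured by moments}

We next consider the distortion $\E\|Z\|_p^p=\sum_j\E|Z_j|^p$ for a fixed design. Gaussian noise is optimal at $p=2$. Whether it is optimal at other orders depends both on the parity of $p$ and on the privacy level.

\begin{theorem}\label{Th:moments}
Let $p\ge1$.
\begin{enumerate}[1)]
\item Suppose that $p$ is not an even integer, and let $V$, $S$ and the privacy level be arbitrary. For every admissible noise $N(0,\Sigma)$ with $\Sigma\ne0$, some admissible noise has a strictly smaller value of $\E\|Z\|_p^p$.
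\item Consider the proportional case with $S\supset X$ and $K(x,x)=1$. If $\alpha\le1/2$, then $Z_{opt}$ minimizes $\E\|Z\|_p^p$ among all admissible noises for every even $p$. If $\alpha>1/2$, it fails to do so for all sufficiently large even $p$.
\end{enumerate}
\end{theorem}

The threshold $\alpha=1/2$ is the level at which the Gaussian synthetic noise has the same covariance as the data.

\section{Application to the satellite design}\label{sec:app}

The satellite study of \citet{tuo} uses a squared exponential kernel on an equally spaced design. After standardization, its kernel matrix is $C_{ij}=\exp\{-(i-j)^2/2\}$, with row sums below $2.51$. Suppose that the observation window is lengthened at the same sampling rate, and that one third of it remains sensitive. Part 2 of Theorem \ref{Th:sharp} applies, and Table \ref{tab} lists the resulting constants for the three privacy levels of that study. They describe the limit $n\to\infty$; we make no claim of a gain of this size at the original sample size $n=61$.

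\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\alpha$ & Best Gaussian noise & Best synthetic noise & Ratio\\
\midrule
0.1 & 3.000 & 2.846 & 0.949\\
0.5 & 1.000 & 0.707 & 0.707\\
0.9 & 0.333 & 0.105 & 0.316\\
\bottomrule
\end{tabular}
\caption{Limit of the optimal $\E\|Z\|_\infty/\sqrt{2\log n}$, from Theorem \ref{Th:sharp}.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

The lower bound uses two features of the formulation: privacy holds almost surely, and the noise is independent of the data. Neither can be removed, even in the proportional case.

First, suppose that (\ref{admissible}) is required only in expectation. Give $Z$ independent coordinates with density $b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$, where $b=\pi\sqrt{\rho_n/\alpha}$. Its Fisher information matrix is $(\alpha/\rho_n)I\le\alpha C^{-1}$. The matrix $\E J(W)$ is the Fisher information of $W$, which is no larger. By (\ref{cost}) the averaged constraint holds, and the maximum error is bounded whenever $\rho_n$ is.

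Second, let $C=I$ and allow the perturbation to depend on the data. Let $\gamma$ be the standard normal density, let $v(y)=\sum_{k\ge0}(-1)^k\gamma(y+2k)$, and fix $b>2$. Treat the coordinates independently, and negative values symmetrically. A value $y\ge0$ is released as $y-1$ with probability $1_{\{y>b\}}v(y)/\gamma(y)$, as $y+1$ with probability $1_{\{y>b-2\}}v(y+2)/\gamma(y)$, and as $0$ otherwise. Since $v(y)+v(y+2)=\gamma(y)$, the error is at most $b$. A nonzero release $w$ leaves the posterior uniform on $\{w-1,w+1\}$. The release $0$ leaves a variance of at least $\int_{|y|\le b-2}y^2\gamma(y)\,dy$. So (\ref{sufficient}) holds for some $b$ depending only on $\alpha$.

For noisy raw data or a general kernel $H$, Theorems \ref{Th:lower} and \ref{Th:construction} need not match, and we have not determined the optimal maximum error.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
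\end{center}
\appendix

\section{Proof of Theorem \ref{Th:lower}}

The matrix $B=L^T(G-C)L$ is positive definite. Replacing $L$ by $LB^{-1/2}$, we may assume that $B=I$. Put $U=L^TZ$ and $T=(1-\alpha)/\alpha$. The hypothesis becomes $L^TCL\le I/T$.

The first step uses the known stability of semi-log-convexity under linear maps and convolution; see, for example, \citet{milman}. We give a proof because $G$ may be singular. No moment assumption is needed here.

\begin{lemma}\label{Lem:curvature}
For $0<t\le T$, the density $g_t$ of $U+N/\sqrt t$ satisfies, everywhere,
\[
-\nabla^2\log g_t\le\frac{t}{1+t}\,I,\qquad\text{and hence}\qquad \Cov\big(U\mid U+N/\sqrt t\big)\ge\frac{I}{1+t}.
\]
\end{lemma}

\begin{proof}
For a PSD matrix $\Lambda$, let $\mathcal P(\Lambda)$ be the class of positive densities $g$ such that
\begin{equation}\label{twopoint}
g(w+\Lambda\ell)\,g(w-\Lambda\ell)\ge g(w)^2\exp(-\ell^T\Lambda\ell)\qquad\text{for all }w,\ell.
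\end{equation}
For smooth $g$, this says that each function $x\mapsto\log g(w+x\Lambda\ell)+x^2\ell^T\Lambda\ell/2$ is convex. Equivalently, $\Lambda(-\nabla^2\log g)\Lambda\le\Lambda$.

By (\ref{cost}) and continuity, admissibility gives $K_{S,X}J(w)K_{X,S}\le\Delta$ for every $w$. Multiply by $K_{X,S}\Delta^{-1}$ on the left and by its transpose on the right. We get $GJ(w)G\le G$, so $p_W\in\mathcal P(G)$. The density of $(W,N)\in\R^{n+k}$ therefore belongs to $\mathcal P(\Lambda)$ with $\Lambda=\operatorname{diag}(G,I)$.

Let $D=I/t-L^TCL\ge0$, and consider the surjective map $A=(L^T,\,D^{1/2})$. The image of $(W,N)$ under $A$ has density $g_t$. Up to a constant, $g_t(u)$ is the integral of the density of $(W,N)$ over the fiber $A^{-1}(u)$. Translation by $\pm\Lambda A^T\ell$ maps this fiber onto the fiber over $u\pm A\Lambda A^T\ell$. Take square roots in (\ref{twopoint}), with $A^T\ell$ in place of $\ell$, integrate over the fiber, and apply the Cauchy--Schwarz inequality. This shows that $g_t\in\mathcal P(A\Lambda A^T)$. Since
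\[
A\Lambda A^T=L^TGL+D=(1+1/t)I,
\]
the first assertion follows. By (\ref{tweedie}), with $I/t$ in place of $C$, the conditional covariance is at least $t^{-1}I-t^{-1}(1+t)^{-1}I=(1+t)^{-1}I$.
\end{proof}

Let $B_t$ be a standard Brownian motion in $\R^k$ independent of $U$, and let $\mathcal F_t$ be the filtration of $\theta_t=tU+B_t$. The function $\Psi(t,\theta)=\E\exp(\theta^TU-t\|U\|_2^2/2)$ is smooth for $t>0$ and solves $\partial_t\Psi+\frac12\Tr\nabla^2\Psi=0$. By Bayes' formula,
\[
M_t:=\E[U\mid\mathcal F_t]=\nabla\log\Psi(t,\theta_t),\qquad A_t:=\Cov(U\mid\theta_t)=\nabla^2\log\Psi(t,\theta_t).
\]
The process $\tilde B_t=\theta_t-\int_0^tM_u\,du$ is a continuous $\mathcal F_t$-martingale with quadratic variation $tI$, and so a Brownian motion. It\^o's formula and the equation for $\Psi$ give $dM_t=A_t\,d\tilde B_t$ for $t>0$. By Lemma \ref{Lem:curvature}, all eigenvalues of the symmetric matrix $A_t$ are at least $(1+t)^{-1}$ when $t\le T$.

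Suppose first that $\varphi$ is convex and Lipschitz. Define
\[
v(t)=\int_t^T\frac{du}{(1+u)^2},\qquad h(t,x)=\E\,\varphi\big(x+\sqrt{v(t)}\,N\big).
\]
For $0<t<T$ the function $h$ is smooth, and it is convex in $x$. The drift of $h(t,M_t)$ is
\[
\tfrac12\Tr\big[\{A_t^2-(1+t)^{-2}I\}\nabla^2h(t,M_t)\big]\ge0 .
\]
Moreover, $|h(t,M_t)|$ is at most a constant times $1+\|M_t\|_2$, and $M_t$ is a uniformly integrable martingale. Hence $h(t,M_t)$ is a submartingale on compact subintervals of $(0,T)$. Together with Jensen's inequality, this gives for $0<t_0<t_1<T$
\[
h(t_0,\E U)\le\E h(t_0,M_{t_0})\le\E h(t_1,M_{t_1})\le\E h(t_1,U).
\]
Let $t_0\to0$ and $t_1\to T$. Since $v(0)=T/(1+T)=1-\alpha$, we obtain (\ref{cx}).

A general convex $\varphi$ is an increasing limit of maxima of finitely many affine functions, so (\ref{cx}) follows by monotone convergence. If $\varphi$ is even, then $x\mapsto\E\varphi(x+\sqrt{1-\alpha}\,\xi)$ is even and convex, and is smallest at $x=0$. \qed

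\section{Proof of Theorem \ref{Th:construction}}

We use three standard facts. Marginals of log-concave functions are log-concave \citep{prekopa}. For the other two, let $x$ have a density proportional to $\exp\{-\|x\|_2^2/2-\Xi(x)\}$, where $\Xi$ is convex with a Lipschitz gradient. The inequality of \citet{brascamp} gives $\Cov(x)\le I$. Applied to every exponential tilt of $x$, it yields
\begin{equation}\label{subgaussian}
\E\exp\{\theta^T(x-\E x)\}\le\exp(\|\theta\|_2^2/2).
\end{equation}
Finally, integration by parts and the Cram\'er--Rao inequality give
\begin{equation}\label{CR}
\E x=-\E\nabla\Xi(x),\qquad\Cov(x)\ge\{I+\E\nabla^2\Xi(x)\}^{-1}.
\end{equation}

\paragraph{Parameters}
Set
\begin{gather*}
\mu=q\sqrt{2\lambda+2\log(4e\lambda^2)},\qquad D=s\sqrt{2\log(4\rho\lambda^2)},\qquad r=\mu+1+D,\\
\beta=\frac{ne^{-\lambda}}{\lambda},\qquad\delta=\frac1{\rho\lambda}.
\end{gather*}
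Choose $\lambda_0\ge2$ so that $D\ge s^2$, $\mu\le q^2\lambda$ and $4\mu s^2\le q^2\lambda$ whenever $\lambda\ge\lambda_0$ and $\rho\ge1$. Choose $c$ so that $r+1\le b$. Both choices depend only on $q$ and $s$. Note that $\beta\le1/2$.

Write $\Gamma=C+\Sigma$, $M=\Sigma\Gamma^{-1}$, $d_j=(\mu/q^2)\Sigma e_j$ and $\Phi(z)=\lambda\sum_j(|z_j|-r)_+^2$. Let $W_0=Y+Z_0$. The law $\nu_u$ of $Z_0$ given $W_0=u$ is $N(Mu,P)$ reweighted by $e^{-\Phi}$. The density of $W_0$ is
\[
p_0(u)\propto\exp(-u^T\Gamma^{-1}u/2)\,F(u),\qquad F(u)=\E\exp\{-\Phi(Mu+P^{1/2}N)\}.
\]
The function $F$ is log-concave, and
\[
\nabla\log F(u)=-M^Tg(u),\qquad\text{where }g(u)=\int\nabla\Phi\,d\nu_u .
\]
Define the convex set $\mathcal G=\{u:\|Mu\|_\infty\le\mu\}$.

\paragraph{The truncation has little effect on $\mathcal G$}
We claim that
\begin{equation}\label{good}
\|g(u)\|_\infty\le\delta\quad\text{and}\quad\Cov(\nu_u)\ge(1-1/\lambda)P\qquad\text{for all }u\in\mathcal G.
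\end{equation}
Under $\nu_u$ we can write $z=Mu+P^{1/2}x$, where $x$ is as above with $\Xi(x)=\Phi(Mu+P^{1/2}x)$. By (\ref{CR}), the mean of $\nu_u$ is $Mu-Pg(u)$.

Suppose that $u\in\mathcal G$ and $\|g(u)\|_\infty\le1/\rho$. Then each coordinate of the mean is at most $\mu+1$ in absolute value. Since $P_{jj}\le s^2$, (\ref{subgaussian}) gives
\[
\nu_u(|z_j|>r+y)\le2\exp\{-(D+y)^2/(2s^2)\}\le\frac{\delta}{2\lambda}\,e^{-Dy/s^2},\qquad y\ge0 .
\]
It follows that
\begin{equation}\label{bootstrap}
|g_j(u)|\le2\lambda\int(|z_j|-r)_+\,d\nu_u\le\frac{\delta s^2}{D}\le\delta,\qquad\int\nabla^2\Phi\,d\nu_u\le\delta I.
\end{equation}
So the continuous function $\|g\|_\infty$ takes no value in $(\delta,1/\rho]$ on the connected set $\mathcal G$. By symmetry it vanishes at $0$. Hence (\ref{bootstrap}) holds throughout $\mathcal G$. As $P\le\rho I$, (\ref{CR}) gives $\Cov(x)\ge(1+\delta\rho)^{-1}I\ge(1-1/\lambda)I$. This proves (\ref{good}).

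\paragraph{Given any release, $W_0$ is likely to lie in $\mathcal G$}
Let $u\notin\mathcal G$. Choose $j$ with $|(Mu)_j|>\mu$, and replace $u$ by $u-\operatorname{sign}((Mu)_j)\,d_j$. The quadratic form $u^T\Gamma^{-1}u$ changes by
\[
-\frac{2\mu}{q^2}|(Mu)_j|+\frac{\mu^2}{q^4}Q_{jj}\le-\frac{\mu^2}{q^2}.
\]
Repeating this move, we reach a point $u_*\in\mathcal G$ after a finite number $k\ge1$ of steps. By (\ref{good}), for every $j$,
\[
|d_j^T\nabla\log F(u_*)|=\frac{\mu}{q^2}\,|e_j^TQ\,g(u_*)|\le\frac{\mu\rho\delta}{q^2}\le1 .
\]
The concavity of $\log F$ therefore gives $F(u)\le e^kF(u_*)$. Since $\exp\{\mu^2/(2q^2)\}=4e\lambda^2e^{\lambda}$, we conclude that
\[
p_0(u_*)\ge(4\lambda^2e^\lambda)^k\,p_0(u).
\]

Let $\mathcal J$ be the averaging operator $(\mathcal Jh)(u)=(2n)^{-1}\sum_j\{h(u+d_j)+h(u-d_j)\}$. For the above $u$ and $k$,
\[
\beta^k(\mathcal J^kp_0)(u)\ge\Big(\frac{\beta}{2n}\Big)^kp_0(u_*)\ge(2\lambda)^kp_0(u).
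\]
Consequently, on all of $\R^n$,
\begin{equation}\label{domination}
1_{\mathcal G^c}\,p_0\le\sum_{k\ge1}(2\lambda)^{-k}\beta^k\mathcal J^kp_0 .
\end{equation}
Convolution with the law of $\zeta$ is the operator $\mathcal T=(1-\beta)\sum_{i\ge0}\beta^i\mathcal J^i$, so $p_W=\mathcal Tp_0$. The series for $\mathcal T\beta^k\mathcal J^kp_0$ is a tail of the series for $\mathcal Tp_0$, and is therefore at most $p_W$. Applying $\mathcal T$ to (\ref{domination}), we find for every $w$ that
\begin{equation}\label{posteriorgood}
\PP(W_0\notin\mathcal G\mid W=w)=\frac{\mathcal T(1_{\mathcal G^c}p_0)(w)}{p_W(w)}\le\frac1{2\lambda-1}\le\frac1\lambda .
\end{equation}

Given $(W,\zeta)$, the law of $Z_0$ is $\nu_{W_0}$, where $W_0=W-\zeta$. The law of total covariance, (\ref{good}) and (\ref{posteriorgood}) now give
\[
\Cov(Y\mid W)=\Cov(Z\mid W)\ge\E[\Cov(\nu_{W_0})\mid W]\ge(1-1/\lambda)^2P .
\]
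This proves part 1.

\paragraph{Size of the noise}
If $\Sigma_{jj}=0$, the $j$th coordinate $Z_{0j}$ of $Z_0$ vanishes. Otherwise it has a density $h(y)\exp\{-\lambda(|y|-r)_+^2\}$, where $h$ is even and log-concave by Pr\'ekopa's theorem. Thus $h$ is nonincreasing on $[0,\infty)$, and $2rh(r)\le1$. As $r\ge1$, for $y\ge1$ we have
\[
\PP(|Z_{0j}|>r+y)\le\int_y^\infty e^{-\lambda x^2}dx\le\frac{e^{-\lambda y}}{2\lambda}.
\]
Hence $\PP(\|Z_0\|_\infty>b)$ and $\E(\|Z_0\|_\infty-b)_+$ are both at most $ne^{-\lambda}/2$. For the jumps, $\|d_j\|_\infty\le\mu s^2/q^2$, and so
\[
\PP(\zeta\ne0)\le\beta\le\frac{ne^{-\lambda}}2,\qquad\E\|\zeta\|_\infty\le\frac{\beta}{1-\beta}\,\frac{\mu s^2}{q^2}\le\frac{ne^{-\lambda}}2 .
\]
Adding these bounds proves part 2. The noise is symmetric and integrable, and hence centered. \qed

\section{Proof of Theorem \ref{Th:sharp}}

By scaling, assume that $\max_jC_{jj}=1$. Fix $a\in(0,\alpha)$ and let $\Sigma=\sigma_a^2C$. Then $P=(1-a)C$ and $Q=a^{-1}(1-a)^2C$. Apply Theorem \ref{Th:construction} with
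\[
s=\sigma_a,\qquad q=\frac{1-a}{\sqrt a},\qquad\rho=\max(1,q^2)\,\rho_n .
\]
For all large $\lambda$ we have $(1-2/\lambda)(1-a)\ge1-\alpha$. The resulting noise is then admissible by (\ref{sufficient}).

\paragraph{Part 1}
Theorem \ref{Th:lower} shows that $\kappa=\sqrt{1-\alpha}$ has the stated property. Conversely, suppose that $\kappa>0$ has it. Test it on the noise just constructed, with the convex function $(\|z\|_\infty-b)_+$. Keeping only a coordinate with $C_{jj}=1$ on the Gaussian side, we get
\[
\E(\kappa\sigma_\alpha|N|-b)_+\le ne^{-\lambda}.
\]
Let $\lambda\to\infty$ with the design fixed. Then $b=(q+o(1))\sqrt{2\lambda}$, and the left side equals $\exp\{-(1+o(1))\lambda q^2/(\kappa\sigma_\alpha)^2\}$. Hence $\kappa\sigma_\alpha\le q$. Letting $a\uparrow\alpha$ gives $\kappa\le\sqrt{1-\alpha}$.

\paragraph{Part 2}
With $\lambda=\log n$, the construction gives $\E\|Z\|_\infty\le b+1=(q+o(1))\sqrt{2\log n}$. Letting $a\uparrow\alpha$ after $n\to\infty$ proves the first upper bound. The second holds because $N(0,\sigma_\alpha^2C)$ is admissible and has expected maximum norm at most $\sigma_\alpha\sqrt{2\log(2n)}$.

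For the lower bounds, let $S_0=S\cap X$ and $\xi_0\sim N(0,K_{S_0,S_0})$. Put $\eta=1/\log n$. Each row of $C$ has at most $\rho_n/\eta$ entries larger than $\eta$ in absolute value. A greedy choice therefore finds at least $\eta|S_0|/\rho_n=n^{1-o(1)}$ points of $S_0$ with pairwise correlations at most $\eta$. The Sudakov--Fernique inequality states that the expected maximum of a centered Gaussian vector is monotone in the variances of its coordinate differences \citep{adler}. Comparing with independent $N(0,1-\eta)$ variables, we obtain
\[
\E\|\xi_0\|_\infty\ge(1-o(1))\sqrt{2\log n}.
\]

Any admissible $Z$ is admissible for $S_0$, and we may assume that its mean is finite. Form $G$ from $S_0$, and let $L^T$ select the coordinates in $S_0$. Then $L^TCL=K_{S_0,S_0}=\alpha L^TGL$, and Theorem \ref{Th:lower} gives
\[
\E\|Z\|_\infty\ge\sqrt{1-\alpha}\,\sigma_\alpha\,\E\|\xi_0\|_\infty .
\]
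If $Z$ is Gaussian, then $\Cov(L^TZ)\ge\sigma_\alpha^2K_{S_0,S_0}$. So $L^TZ$ is distributed as $\sigma_\alpha\xi_0$ plus an independent vector. By symmetry and convexity, $\E\|Z\|_\infty\ge\sigma_\alpha\E\|\xi_0\|_\infty$. \qed

\section{Proof of Theorem \ref{Th:moments}}

We need two lemmas. The first gives a test for improvability.

\begin{lemma}\label{Lem:perturb}
Let $Z\sim N(0,\Sigma)$ be admissible, with $\Sigma_{11}>0$, and define $P$ by (\ref{PQ}). Then $P_{11}>0$, and there is a constant $c_1$, depending only on $C$ and $\Sigma$, with the following property. If for some $p\ge1$ and $\tau\in\R$
\begin{equation}\label{test}
\big|\Cov(\|Z\|_p^p,\cos\tau Z_1)\big|>\frac{c_1p}{2}\,\tau^2e^{-\tau^2P_{11}/2}\;\E\|Z\|_p^p,
\end{equation}
then some admissible noise $Z'$ has $\E\|Z'\|_p^p<\E\|Z\|_p^p$.
\end{lemma}

\begin{proof}
For $h\in[0,1]$ let $P_h=C-C\{C+(1+h)\Sigma\}^{-1}C$, so that $P_0=P$. Diagonalize $C$ and $\Sigma$ by a common congruence. This shows that $P$ and $\Sigma$ have the same null space, whence $P_{11}>0$. It also shows that
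\[
(1+c_0h)P\le P_h\le2P,\qquad c_0=\{1+2\lambda_{\max}(C^{-1}\Sigma)\}^{-1}.
\]

Let $Z'$ have the law $N(0,(1+h)\Sigma)$ reweighted by $1+\epsilon\cos\tau z_1$, where $|\epsilon|\le1/2$. Given any release, the law of $Z'$ is some $N(m,P_h)$ with the same reweighting. Its cumulant generating function is
\[
\theta\mapsto\theta^Tm+\tfrac12\theta^TP_h\theta+\chi(m_1+e_1^TP_h\theta)-\chi(m_1),
\]
where $\chi(x)=\log(1+\epsilon'\cos\tau x)$ and $\epsilon'=\epsilon\exp\{-\tau^2(P_h)_{11}/2\}$. Its covariance is thus $P_h+\chi''(m_1)P_he_1e_1^TP_h$. We have $|\chi''|\le6\tau^2|\epsilon'|$ and $P_he_1e_1^TP_h\le(P_h)_{11}P_h\le4P_{11}P$. So the covariance is at least $P$ if we choose
\[
h=c_1|\epsilon|\,\tau^2e^{-\tau^2P_{11}/2},\qquad c_1=24P_{11}/c_0,
\]
with $\epsilon$ small enough that $h\le1$. By (\ref{cost}), $Z'$ is then admissible. As $\epsilon\to0$,
\[
\E\|Z'\|_p^p=(1+ph/2)\,\E\|Z\|_p^p+\epsilon\Cov(\|Z\|_p^p,\cos\tau Z_1)+o(|\epsilon|).
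\]
Under (\ref{test}), a small $\epsilon$ of the appropriate sign gives a strict decrease.
\end{proof}

Let $\He_k(y)=\E(y+iN)^k$ be the Hermite polynomials, and put $\psi_k(y)=\He_k(y)e^{-y^2/4}$. The second lemma is a classical Sturm comparison argument; compare \citet{makai}.

\begin{lemma}\label{Lem:hermite}
For even $k\ge2$, the function $|\psi_k|$ attains its maximum at a point $x\ge\sqrt{k-1}$. For odd $k$, we have $\int_y^\infty\psi_k\ge0$ for all real $y$.
\end{lemma}

\begin{proof}
We have $\psi_k''+(k+\frac12-y^2/4)\psi_k=0$. The positive zeros of $\psi_k$ are simple and divide $[0,\infty)$ into intervals. Let $y_0$ be one of these zeros. Put $u(t)=\pm\psi_k(y_0+t)$ and $v(t)=\mp\psi_k(y_0-t)$, with the sign chosen so that $u'(0)=v'(0)>0$. Then
\[
(u'v-uv')'=y_0\,t\,uv .
\]
As long as $u$ and $v$ are positive, $u/v$ is therefore nondecreasing, and it starts from $1$. Hence $u\ge v$ up to the first positive zero of $v$. In other words, the reflection about $y_0$ of the graph of $|\psi_k|$ over one interval lies below the graph over the next interval. Both the heights and the areas over successive intervals are thus nondecreasing.

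In particular, the maximum of $|\psi_k|$ is attained beyond the largest zero. The squares of the $k$ zeros sum to $k(k-1)$, so the largest zero is at least $\sqrt{k-1}$.

For odd $k$, the origin is a zero. At each nonnegative zero $y$, the integral $\int_y^\infty\psi_k$ is an alternating sum of nondecreasing areas whose last term is positive, so it is nonnegative. It is monotone between zeros, positive beyond the largest one, and even in $y$.
\end{proof}

\paragraph{Orders that are not even integers}
Relabel the coordinates so that $\Sigma_{11}>0$, and let $g$ be the density of $Z_1$. As a function of $\tau$, the covariance in (\ref{test}) is the Fourier transform of the even, continuous and integrable function
\[
x\mapsto\big\{\E[\|Z\|_p^p\mid Z_1=x]-\E\|Z\|_p^p\big\}\,g(x).
\]
If (\ref{test}) failed for every $\tau$, this function would be infinitely differentiable. But the conditional expectation has the form $\sum_j\E|a_jx+b_jN|^p$, with $a_1=1$ and $b_1=0$. The terms with $b_j\ne0$ are smooth. The others add up to a positive multiple of $|x|^p$, which is not smooth at $0$. So (\ref{test}) holds for some $\tau$, and Lemma \ref{Lem:perturb} proves part 1.

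\paragraph{Even orders when $\alpha\le1/2$}
Let $p$ be even, and let $Z$ be admissible with $\E\|Z\|_p^p<\infty$. Fix $j$, take $L=e_j/\sigma_\alpha$, and put $U=Z_j/\sigma_\alpha$. Since $T=\sigma_\alpha^2\ge1$, Lemma \ref{Lem:curvature} applies with $t=1$. It shows that $U+N$ has density $F(w)e^{-w^2/4}$, where $F$ is smooth and log-convex, and hence convex. For $k\le p$,
\[
\E U^k=\E\He_k(U+N)=\int F\psi_k .
\]

Let $k\le p-2$ be even and put $R(y)=\int_y^\infty\psi_{k+1}$. This function and its derivatives decay rapidly at both ends of the line, and $R\ge0$ by Lemma \ref{Lem:hermite}. The Hermite recurrence gives $2R''=\psi_{k+2}-(k+1)\psi_k$. Therefore
\[
\E U^{k+2}-(k+1)\E U^k=2\int FR''=2\int F''R\ge0 .
\]
To justify the second equality, substitute
\[
F(w)=F(0)+F'(0)w+\int_0^\infty F''(y)(w-y)_+\,dy+\int_{-\infty}^0F''(y)(y-w)_+\,dy
\]
and use Fubini's theorem, which applies because $F''\ge0$ and $\int F|R''|<\infty$. Induction from $k=0$ yields $\E U^p\ge(p-1)!!$, the $p$th moment of a standard normal variable. Summing over $j$ shows that $Z_{opt}$ is optimal.

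\paragraph{Even orders when $\alpha>1/2$}
Let $Z=Z_{opt}$, so that $P_{11}=1-\alpha$. For even $p$, write $m_p=(p-1)!!=|\He_p(0)|$. Let $x\ge\sqrt{p-1}$ maximize $|\psi_p|$, and set $\tau=x/\sigma_\alpha$. Completing the square in the Gaussian integral gives
\[
\Cov(\|Z\|_p^p,\cos\tau Z_1)=\sigma_\alpha^pe^{-x^2/2}\Big\{(-1)^{p/2}\sum_{j=1}^n\He_p(C_{1j}x)-nm_p\Big\}.
\]
By the choice of $x$,
\[
m_p\le|\He_p(x)|\,e^{-x^2/4},\qquad|\He_p(C_{1j}x)|\le|\He_p(x)|\,e^{-(1-C_{1j}^2)x^2/4}.
\]
Since $C>0$ has unit diagonal, $|C_{1j}|<1$ for $j\ne1$. As $p\to\infty$ the term $j=1$ therefore dominates, and the left side of (\ref{test}) is at least $(1-o(1))\,\sigma_\alpha^pm_pe^{-x^2/4}$. Because $p\le x^2+1$, the right side is $O(\sigma_\alpha^pm_p\,x^4e^{-\alpha x^2/2})$. For $\alpha>1/2$, (\ref{test}) thus holds for all large even $p$, and Lemma \ref{Lem:perturb} completes the proof. \qed

\begin{thebibliography}{99}

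\bibitem[Adler and Taylor(2007)]{adler}
Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.

\bibitem[Akyol et~al.(2015)]{akyol}
Akyol, E., Langbort, C. and Ba\c{s}ar, T. (2015). Privacy constrained information processing. arXiv:1510.03495.

\bibitem[Asoodeh et~al.(2017)]{asoodeh}
Asoodeh, S., Diaz, M., Alajaji, F. and Linder, T. (2017). Estimation efficiency under privacy constraints. arXiv:1707.02409.

\bibitem[Brascamp and Lieb(1976)]{brascamp}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} 22, 366--389.

\bibitem[Calmon and Fawaz(2012)]{calmon}
Calmon, F. du Pin and Fawaz, N. (2012). Privacy against statistical inference. In \emph{50th Annual Allerton Conference on Communication, Control, and Computing}.

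\bibitem[Dagan and Kur(2022)]{dagan}
Dagan, Y. and Kur, G. (2022). A bounded-noise mechanism for differential privacy. In \emph{Conference on Learning Theory}.

\bibitem[El Alaoui and Montanari(2021)]{elalaoui}
El Alaoui, A. and Montanari, A. (2021). An information-theoretic view of stochastic localization. arXiv:2109.00709.

\bibitem[Eldan(2013)]{eldan}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23, 532--569.

\bibitem[Eldan and Lehec(2014)]{eldanlehec}
Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2116. Springer.

\bibitem[Geng and Viswanath(2016)]{geng}
Geng, Q. and Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory} 62, 925--951.

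\bibitem[Harg\'e(2004)]{harge}
Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probability Theory and Related Fields} 130, 415--440.

\bibitem[Hu(1997)]{hu}
Hu, Y. (1997). It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities. \emph{Journal of Theoretical Probability} 10, 835--848.

\bibitem[Liu et~al.(2026)]{liu}
Liu, H., Selvi, A. and Wiesemann, W. (2026). Mind the gap: Mixtures of Gaussians in approximate differential privacy. arXiv:2605.28078.

\bibitem[Makai(1952)]{makai}
Makai, E. (1952). On a monotonic property of certain Sturm--Liouville functions. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 3, 165--172.

\bibitem[Milman et~al.(2026)]{milman}
Milman, E., Nakamura, S. and Tsuji, H. (2026). The Gaussian conjugate Rogers--Shephard inequality. arXiv:2602.07981.

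\bibitem[Nageswaran(2023)]{nageswaran}
Nageswaran, A. (2023). Gaussian data privacy under linear function recoverability. arXiv:2306.16694.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

\bibitem[Tuo et~al.(2023)]{tuo}
Tuo, R., Chen, H. and Bhattacharya, R. (2023). Privacy-aware Gaussian process regression. arXiv:2305.16541 (revised version).

\bibitem[Wu and Verd\'u(2012)]{wuverdu}
Wu, Y. and Verd\'u, S. (2012). Functional properties of minimum mean-square error and mutual information. \emph{IEEE Transactions on Information Theory} 58, 1289--1301.

\end{thebibliography}

\end{document}
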